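# Interchanges and random limits of the multivariate Forward Search under contamination

Claude

*Autonomous unpublished manuscript*

**Keywords:** Contamination model; Forward Search; Minimum Covariance Determinant; Multivariate trimming; Saddle-node bifurcation

## Abstract

We study the multivariate Forward Search, run one observation at a time from a fixed fraction of the sample, when the data have a smooth positive density in fixed dimension. While the search follows a stable branch of self-consistent ellipsoids, it satisfies a functional central limit theorem. Within a compact parameter set, such a branch can generically end only at a nondegenerate fold. We show that the fold produces an interchange of a positive fraction of the sample at an asymptotically normal step, and that the search leaves along one of a one-parameter family of orbits. If the search is then advancing into a region that neither it nor its starting value has used, the parameter is asymptotically uniform. As a consequence, in every dimension $v\ge2$ there is an open set of densities, containing normal laws with arbitrarily small contamination, for which the estimators have no nonrandom limit over a range of trimming levels. This happens even when the search starts from the true parameters of the normal component.

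## 1. Introduction

The Forward Search (FS) fits a model to subsets of increasing size, each made of the observations closest to the previous fit [1]. Usually a step does little more than add one unit. When the data contain a second population, many units may leave the subset at once and be replaced by others. Such *interchanges*, and the accompanying peaks in the monitored Mahalanobis distances, are among the main signals that the method provides [1,10].

The available limit theory concerns uncontaminated data. Johansen and Nielsen [7] obtain weak convergence of the FS in regression. Cerioli, Farcomeni and Riani [5] prove strong consistency of the multivariate estimators at the normal model, for a finite number of steps. They conjecture weak convergence of the FS analogue of the radius process of [6]. As a major open problem, they ask for the asymptotic behavior of the estimators under

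$$y_i\sim \xi N_v(\mu,\Sigma)+(1-\xi)G_1,\qquad i=1,\dots,n. \tag{1}$$

The Minimum Covariance Determinant (MCD) suggests an answer. It converges to a functional of the sampling distribution whenever that functional is unique, and it is asymptotically normal under regularity conditions [3,4]. Li and Jin [8] have recently located its jump, as a function of the trimming level, under one-point contamination. One might therefore expect the FS to converge to a nonrandom path with a few jumps, except in borderline cases.

In this paper we derive the asymptotic behavior of the FS along a stable branch and through a nondegenerate interchange, and we show that this expectation is false. An interchange is governed by a continuous *phase*. Under a condition on the region into which the search is advancing, the phase is asymptotically uniform (Theorem 4). Different phases can lead to different continuations of the search. For $v\ge2$ this occurs on an open set of densities (Theorem 5), so it is not caused by a symmetry or a tie. The weak convergence conjectured in [5] is obtained along the way, on compact ranges of trimming levels after the start.

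Some of our tools are classical. Theorem 1 adapts the concentration inequality of Rousseeuw and Van Driessen [11], and Theorem 2 uses a fixed point argument in the spirit of [7]. The phase is the Abel function of a parabolic fixed point [12]. That the outcome of a saddle-node bifurcation can be indeterminate was observed in mechanics by Thompson and Soliman [13]. Breban, Nusse and Ott [2] studied it, by simulation and scaling arguments, for slowly swept maps with added noise. In our problem no noise is added. All steps use the same sample, and the main task is to show that this sample randomizes the phase.

Throughout, $y_1,y_2,\dots$ are independent with law $P$, which has a strictly positive $C^\infty$ density $f$ on $\mathbb R^v$. This covers (1) whenever $G_1$ has a smooth density. It is convenient to combine location and scatter as

$$M=\begin{pmatrix}1&\mu'\\ \mu&\Sigma+\mu\mu'\end{pmatrix},\qquad Z(y)=\begin{pmatrix}1\\y\end{pmatrix}\begin{pmatrix}1\\y\end{pmatrix}' .$$

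Let $\Theta$ be the set of such $M$ with $\Sigma$ positive definite. Then $\det M=\det\Sigma$, and the squared Mahalanobis distance is $d^2(y;M)=\operatorname{tr}\{M^{-1}Z(y)\}-1$.

The search starts at step $m_0=\lfloor n\gamma_0\rfloor$, $0<\gamma_0<1$, from some $M_{m_0}\in\Theta$. Given $M_m$, the subset $S_{m+1}$ consists of the $m+1$ units with the smallest $d^2(y_i;M_m)$, ties being broken by index, and

$$M_{m+1}=\frac1{m+1}\sum_{i\in S_{m+1}}Z(y_i). \tag{2}$$

We write $r_m^2$ for the $(m+1)$-th smallest of these distances. The estimators of [5] are the location and scatter contained in $M_m$, the latter multiplied by a consistency factor that does not affect the ordering.

Section 2 introduces the population version of (2). Stable branches are treated in Section 3 and interchanges in Section 4. Section 5 gives the inconsistency result, and Section 6 discusses open issues. Two proofs are deferred to the Appendix.

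## 2. The population map

For $M\in\Theta$ and $0<\gamma<1$, let $q=q(M,\gamma)$ be the $\gamma$-quantile of $d^2(Y;M)$, where $Y\sim P$. Let $D>0$ be the density of $d^2(Y;M)$ at $q$. Define

$$h(y;M,\gamma)=d^2(y;M)-q,\qquad E(M,\gamma)=\{y:h\le0\},\qquad T_\gamma(M)=\frac1\gamma\int_{E(M,\gamma)}Z\,dP,$$

and let $\bar Z=\mathrm E\{Z(Y)\mid h=0\}$. The quantities $q$, $D$, $T_\gamma(M)$ and $\bar Z$ are smooth in $(M,\gamma)$.

Put $\langle A,B\rangle_M=\operatorname{tr}(M^{-1}AM^{-1}B)$. Differentiating in a direction $A$ tangent to $\Theta$, with the mass $\gamma$ held fixed, gives

$$\partial_Mq[A]=-\langle A,\bar Z\rangle_M,\qquad \partial_Mh[A]=-\langle A,Z(y)-\bar Z\rangle_M, \tag{3}$$

$$JA:=\partial_MT_\gamma[A]=\frac D\gamma\,\mathrm E\big\{(Z-\bar Z)\langle A,Z-\bar Z\rangle_M\mid h=0\big\}. \tag{4}$$

Hence $J$ is self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle_M$.

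We call $(M,\gamma)$ a *solution* if $T_\gamma(M)=M$, so that the ellipsoid $E(M,\gamma)$ is self-consistent. A solution is *stable* if all eigenvalues of $J$ are below 1. It then lies on a locally unique smooth branch $\gamma\mapsto M(\gamma)$. Its *basin*, the set of points whose $T_\gamma$-orbit converges to it, is open.

We use the notation

$$\nu_ng=\frac1n\sum_{i=1}^ng(y_i)-\int g\,dP,\qquad \psi_{M,\gamma}=\gamma^{-1}(Z-\bar Z)1_{E(M,\gamma)},\qquad \varepsilon=\Big(\frac{\log n}{n}\Big)^{1/2}.$$

Bounds written with $O(\cdot)$ or $\lesssim$ have nonrandom constants and hold almost surely for all large $n$.

**Lemma 1.** *Uniformly over a compact subset of $\Theta\times(0,1)$, the following hold.*

(a) *$|\nu_n\psi_{M,\gamma}|\lesssim\varepsilon$ and*
$$|\nu_n(\psi_{M,\gamma}-\psi_{M',\gamma'})|\lesssim\varepsilon(|M-M'|+|\gamma-\gamma'|)^{1/2}+\varepsilon^2 .$$
*The same bounds hold for $1_{E(M,\gamma)}$.*

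(b) *Let $\gamma=m/n$. Let $\hat q$ be the $m$-th smallest $d^2(y_i;M)$, and let $\hat M$ be the average of $Z$ over the $m$ closest units. Then*
$$\hat q=q-D^{-1}\nu_n1_{E(M,\gamma)}+O(\varepsilon^{3/2}),\qquad \hat M=T_\gamma(M)+\nu_n\psi_{M,\gamma}+O(\varepsilon^{3/2}).$$

**Proof.** Consider the functions $1_E$ and $Z1_E$, where $E=\{d^2(\cdot;M)\le r\}$ and $(M,r)$ ranges over a compact set with $r>0$. They are uniformly bounded, and their squared $L^2(P)$ distances are at most a constant times the distance between the parameters.

Every such $E$ lies between two ellipsoids from a grid of polynomial size, whose difference has probability $O(1/n)$. Apply Bernstein's inequality to all grid functions and their pairwise differences, and then the Borel–Cantelli lemma. This gives the bounds in (a) for $1_E$ and $Z1_E$, and hence for $\psi$. It also shows that each bracket contains $O(\log n)$ observations, so ties contribute $O(\varepsilon^2)$.

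Let $\hat E=\{d^2\le\hat q\}$. Comparison with fixed thresholds on either side of $q$ shows that $\hat q-q\to0$. Moreover $P(\hat E)-\gamma=-\nu_n1_{\hat E}+O(\varepsilon^2)$, so $\hat q-q=O(\varepsilon)$. We can therefore replace $\hat E$ by $E(M,\gamma)$ under $\nu_n$ at a cost $O(\varepsilon^{3/2})$. Part (b) now follows from

$$P(\hat E)=\gamma+D(\hat q-q)+O(\varepsilon^2),\qquad \int_{\hat E}Z\,dP=\gamma T_\gamma(M)+\bar ZD(\hat q-q)+O(\varepsilon^2).\qquad\square$$

Our first theorem shows that solutions are the relevant objects for every $f$.

**Theorem 1.** *Let $\gamma_1<1$ and let $M_{m_0}$ lie in a fixed compact subset of $\Theta$. Almost surely for large $n$, the matrices $M_m$, $m_0\le m\le n\gamma_1$, lie in a fixed compact subset of $\Theta$, and*
$$\sum_{m_0\le m<n\gamma_1}|M_{m+1}-M_m|^2=O(1).$$
*For each $\eta>0$, the number of these steps at which $(M_m,m/n)$ is farther than $\eta$ from every solution is $O(1)$.*

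**Proof.** By the Glivenko–Cantelli theorem for slabs, every sufficiently thin slab eventually contains at most $n\gamma_0/4$ observations. The smallest eigenvalue of the scatter of $S_m$ is thus bounded away from zero.

Take a ball $B$ with $P(B)>\max(\gamma_1,1-\gamma_0/4)$. For $m>m_0$, at least half of $S_m$ lies in $B$, and $d^2(y_i;M_m)$ averages to $v$ over $S_m$. Some point of $B$ therefore has $d^2\le2v$. It follows that $d^2(\cdot;M_m)$ is bounded on $B$, and so $r_m^2=O(1)$.

Let $\lambda_j$ be the eigenvalues of $M_m^{-1}M_{m+1}$. The $m$ smallest distances sum to at most $mv$, so $\sum_j(\lambda_j-1)\le r_m^2/(m+1)$. Hence

$$\log\det M_{m+1}-\log\det M_m+\sum_j(\lambda_j-1-\log\lambda_j)\le\frac{r_m^2}{m+1}=O(1/n). \tag{5}$$

Since $M_{m_0+1}$ is bounded by Lemma 1, summing (5) bounds the determinants. Together with the eigenvalue bound this bounds the scatter, and the point of $B$ found above then bounds the location.

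On a compact set, the sum over $j$ in (5) is at least a constant times $|M_{m+1}-M_m|^2$. This proves the second claim. The third follows from Lemma 1(b), because $|T_\gamma(M)-M|$ is bounded below on compact sets that contain no solution. $\square$

The same computation for $P$ shows that, if $M$ is in the range of $T_\gamma$, then

$$\det T_\gamma(M)<\det M\quad\text{unless}\quad T_\gamma(M)=M. \tag{6}$$

## 3. Case 1: progression along a stable branch

In this section a subscript $\gamma$ on $J,\psi,q,D,E,\bar Z$ and on the inner product denotes evaluation at $(M(\gamma),\gamma)$.

**Theorem 2.** *Let $M(\gamma)$, $\gamma_0\le\gamma\le\gamma_1<1$, be a branch of stable solutions. Suppose that, at a step $m'$ with $m'/n\to\gamma_0$, the search lies in a fixed compact subset of the basin of $M(\gamma_0)$. There is a constant $C$ such that, uniformly for $m'+C\log n\le m\le n\gamma_1$ and with $\gamma=m/n$,*

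$$M_m=M(\gamma)+(I-J_\gamma)^{-1}\nu_n\psi_\gamma+O(\varepsilon^{3/2}),$$

$$r_m^2=q_\gamma-\big\langle(I-J_\gamma)^{-1}\nu_n\psi_\gamma,\bar Z_\gamma\big\rangle_\gamma-D_\gamma^{-1}\nu_n1_{E_\gamma}+O(\varepsilon^{3/2}).$$

*Consequently $\sqrt n\,(M_{\lfloor n\gamma\rfloor}-M(\gamma),\,r^2_{\lfloor n\gamma\rfloor}-q_\gamma)$ converges weakly to a centered Gaussian process, in the uniform norm on each compact subinterval of $(\gamma_0,\gamma_1]$.*

**Proof.** The iterates of $T_{\gamma_0}$ converge uniformly on compact subsets of the basin. By Lemma 1, a bounded number of steps thus makes $X_m=M_m-M(m/n)$ smaller than any prescribed constant. From then on,

$$X_{m+1}=J_\gamma X_m+\nu_n\psi_\gamma+O(|X_m|^2+\varepsilon|X_m|^{1/2}+\varepsilon^{3/2}).$$

In the norm of $\langle\cdot,\cdot\rangle_\gamma$, the operator $J_\gamma$ has norm at most some $\lambda<1$. The norms at consecutive steps differ by a factor $1+O(1/n)$. So $X_m$ stays small, and it is $O(\varepsilon)$ after $O(\log n)$ steps. The remainder above is then $O(\varepsilon^{3/2})$.

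By Lemma 1(a), $A_m=(I-J_\gamma)^{-1}\nu_n\psi_\gamma$ changes by $O(\varepsilon^2)$ per step. Therefore

$$X_{m+1}-A_{m+1}=J_\gamma(X_m-A_m)+O(\varepsilon^{3/2}),$$

and the first expansion holds after another $O(\log n)$ steps. The second follows from Lemma 1(b) and (3). The function classes involved have polynomial bracketing numbers, so they are Donsker [14]. $\square$

At the normal model the central ellipsoids form a branch. Let $F_v$ be the $\chi^2_v$ distribution function and let $F_v(r^2)=\gamma$. The calculation in Step 1 of the proof of Theorem 5 shows that the eigenvalues of $J_\gamma$ are

$$0,\qquad \lambda_1=1-\frac{F_{v+2}(r^2)}{F_v(r^2)},\qquad \lambda_2=1-\frac{F_{v+4}(r^2)}{F_{v+2}(r^2)}. \tag{7}$$

The branch is thus stable, and the true parameter is mapped onto it in one step. Theorem 2 therefore gives the weak convergence conjectured in [5], from any strongly consistent start.

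## 4. Case 2: passage through a fold

By (4), a branch can lose stability only through an eigenvalue equal to 1. We call a solution $(M^*,\gamma^*)$ a *regular fold* if this eigenvalue is simple and its unit eigenvector $e$ satisfies

$$a=\langle e,\partial_\gamma T_{\gamma^*}(M^*)\rangle\ne0,\qquad b=\tfrac12\langle e,\partial_M^2T_{\gamma^*}(M^*)[e,e]\rangle\ne0 .$$

In this section inner products and norms are taken at $M^*$, and a star denotes evaluation at the fold. The next result shows that regular folds are the typical case.

**Proposition 1.** *Let $K\subset\Theta\times(0,1)$ be compact. By adding a compactly supported function that is arbitrarily small in any given $C^k$ norm, $f$ can be changed into a density for which every solution in $K$ with eigenvalue 1 is a regular fold. This property is preserved under changes that are sufficiently small in $C^2$ on a large ball.*

**Proof.** See the Appendix. $\square$

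**Assumption 1.** A branch of stable solutions $M(\gamma)$, $\gamma_0\le\gamma<\gamma^*<1$, converges to a regular fold $(M^*,\gamma^*)$. Almost surely for large $n$, $M_{m_0}$ lies in a fixed compact subset of the basin of $M(\gamma_0)$.

The remaining eigenvalues at the fold lie in $[0,1)$. Write $T_*=T_{\gamma^*}$. The center manifold theorem for maps [9, Section 2] provides a curve $c(x)$, of any prescribed finite smoothness, that is tangent to $e$ at $c(0)=M^*$ and locally invariant under $T_*$. We parametrize it so that $\langle e,c(x)-M^*\rangle=x$, and use the coordinates $x=\langle e,M-M^*\rangle$ and $w=M-c(x)$. Near $M^*$, for some $\lambda<1$,

$$x(T_*M)=F(x)+O\{|w|(|x|+|w|)\},\qquad |w(T_*M)|\le\lambda|w|, \tag{8}$$

where $F(x)=x(T_*c(x))=x+bx^2+O(x^3)$.

Nearby solutions have $w=O(|\gamma-\gamma^*|)$ and $bx^2\sim a(\gamma^*-\gamma)$. Thus $ab>0$, and we choose the sign of $e$ so that $a,b>0$. On the stable branch, $x\sim-\{a(\gamma^*-\gamma)/b\}^{1/2}$.

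**Lemma 2.** *For small $x>0$ there is an increasing $C^1$ function $\Phi$ with*
$$\Phi(F(x))=\Phi(x)+1,\qquad \Phi'(x)=\frac{1+O(x)}{bx^2}.$$

**Proof.** Let $b_3$ be the cubic coefficient of $F$, and put $\Phi_0(x)=-1/(bx)+(1-b_3/b^2)\log x$. Taylor expansion shows that $g=\Phi_0\circ F-\Phi_0-1$ satisfies $g=O(x^2)$ and $g'=O(x)$.

The backward iterates $x_k=F^{-k}(x)$ satisfy $1/x_k\asymp1/x+k$. Since $F'(x)=\{F(x)/x\}^2\{1+O(x^2)\}$, we also have $dx_k/dx\asymp x_k^2/x^2$. Hence $\Phi=\Phi_0-\sum_{k\ge1}g\circ F^{-k}$ is well defined and solves the functional equation. Finally, $|\Phi'-\Phi_0'|\lesssim\sum_k x_k^3/x^2\lesssim1$. $\square$

Fix a small $\delta>0$, and then a small $g_0>0$ with $ag_0<b\delta^2/4$. Normalize $\Phi$ by $\Phi(\delta)=0$. The *exit curve* $\omega:\mathbb R\to\Theta$ is defined by

$$\omega(s)=c(\Phi^{-1}(s))\quad(s\le0),\qquad \omega(s+1)=T_*\,\omega(s).$$

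It consists of a one-parameter family of orbits leaving $M^*$, indexed by the *phase* $s$ modulo 1.

Let $(x_m,w_m)$ be the coordinates of $M_m$, and let $m_1=\lfloor n(\gamma^*-g_0)\rfloor$. The step and the phase of the interchange are

$$\tau_n=\min\{m\ge m_1:x_m\ge\delta\},\qquad U_n=\Phi(x_{\tau_n}).$$

**Theorem 3.** *Under Assumption 1,*

$$\tau_n=n\gamma^*-\frac na\,\nu_n\langle e,\psi^*\rangle+O\{n^{1/3}(\log n)^{2/3}\}.$$

*In particular, $n^{-1/2}(\tau_n-n\gamma^*)\xrightarrow{d}N\big(0,a^{-2}\operatorname{Var}\langle e,\psi^*(Y)\rangle\big)$. Furthermore, $0\le U_n\le1+o(1)$ and, for each fixed $j\in\mathbb Z$,*

$$M_{\tau_n+j}-\omega(U_n+j)\xrightarrow{a.s.}0 .$$

**Proof.** Put $\rho=\varepsilon^{4/3}$ and

$$z_m=a\Big(\frac{m+1}n-\gamma^*\Big)+\nu_n\langle e,\psi^*\rangle,\qquad t_m=\Big|\frac{m+1}n-\gamma^*\Big|+\varepsilon,\qquad \Delta(x)=\nu_n\langle e,\psi_{c(x),\gamma^*}-\psi^*\rangle .$$

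Note that $t_m\lesssim|z_m|+\varepsilon$ and $|\Delta(x)|\lesssim\varepsilon|x|^{1/2}+\varepsilon^2$. By Theorem 2, $M_{m_1}=M(\gamma^*-g_0)+o(1)$.

Consider the subsequent steps for as long as $|x_m|\le\delta$ and $|(m+1)/n-\gamma^*|\le g_0$. The constants below do not depend on $\delta$ or $g_0$. Lemma 1 and (8) give $|w_{m+1}|\le\lambda|w_m|+O(t_m)$. Since $t_m\ge\varepsilon$ changes by at most $1/n$ per step, induction gives $|w_m|\lesssim t_m$. Using Lemma 1 and (8) again,

$$x_{m+1}=F(x_m)+z_m+\Delta(x_m)+O\{(|x_m|+t_m)t_m+\varepsilon t_m^{1/2}\}. \tag{9}$$

By Young's inequality, $\varepsilon|x|^{1/2}\le\eta x^2+C_\eta\rho$ and $\varepsilon|z|^{1/2}\le\eta|z|+C_\eta\varepsilon^2$ for every $\eta>0$. So, if $\delta$ and $g_0$ are small, there is $C_0$ such that

$$|x_{m+1}-x_m-bx_m^2-z_m|\le\tfrac12(bx_m^2+|z_m|)+C_0\rho. \tag{10}$$

We draw three conclusions from (10). The first two use the fact that $x\mapsto x+bx^2/2$ and $x\mapsto x+3bx^2/2$ are increasing on $[-\delta,\delta]$.

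First, $x_m\ge-\delta$ throughout. Indeed, $x_m\ge-\delta$ implies $x_{m+1}\ge-\delta+b\delta^2/2-3|z_m|/2-C_0\rho$, and $|z_m|\le ag_0+o(1)$.

Second, while $z_m\le-4C_0\rho$ we have $x_{m+1}\le x_m+3bx_m^2/2-|z_m|/4$. As $|z_m|$ is then decreasing, the inequality

$$x_m\le-\{|z_m|/(6b)\}^{1/2}, \tag{11}$$

which holds at $m_1$, is preserved.

Third, once $z_m\ge4C_0\rho$ we have $x_{m+1}-x_m\ge bx_m^2/2+C_0\rho$. The search then reaches $\delta$ within $O(\rho^{-1/2})$ steps. To see this, note that $O(\rho^{-1/2})$ steps suffice to cross $\{|x|\le\rho^{1/2}\}$, while outside this set $1/|x_m|$ changes by at least a constant per step.

Now $z_m$ grows by $a/n$ per step and $\rho^{-1/2}\lesssim n\rho$. Therefore

$$z_m=O(\rho)\quad\text{for all }m\le\tau_n\text{ with }z_m>-4C_0\rho, \tag{12}$$

and $m=\tau_n$ is such a step. This is the expansion of $\tau_n$.

Within a bounded number of steps before $\tau_n$, we have $w_m=o(1)$ and $x_{m+1}=F(x_m)+o(1)$. This gives the bound on $U_n$ and the last claim for $j\le0$. For $j>0$ the claim follows from Lemma 1(b) and continuity. $\square$

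The points $\omega(s)$ and $\omega(s+1)$ are distinct for $s$ near $[0,1]$, and so are their images under $T_*$. Hence they define different ellipsoids of mass $\gamma^*$. A positive fraction of the sample is therefore exchanged in a single step at $\tau_n$.

We now turn to the law of $U_n$. By (3), the function

$$V(y)=\langle e,Z(y)-\bar Z^*\rangle$$

is the rate at which $h$ decreases as $M$ moves along $e$. The ellipsoid is thus advancing at those boundary points where $V>0$.

**Assumption 2.** $M_{m_0}$ converges almost surely to a point $M_0$ in the basin of $M(\gamma_0)$. There is $y^\circ\in\partial E^*$ with $V(y^\circ)>0$ such that:

(i) $y^\circ$ lies in none of the ellipsoids $E(T_{\gamma_0}^kM_0,\gamma_0)$, $k\ge0$, and $E(M(\gamma),\gamma)$, $\gamma_0\le\gamma<\gamma^*$;

(ii) for some ball centered at $y^\circ$, with probability tending to one $M_{m_0}$ equals a statistic that does not depend on the values of the observations in that ball.

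Condition (i) says that the search is reaching some new territory. Condition (ii) holds for a fixed start. Given (i), it also holds for the MCD start of size $m_0$, if this is strongly consistent for $M(\gamma_0)$. In that case the MCD subset avoids a ball around $y^\circ$, so it is also the MCD subset of the observations outside the ball.

**Theorem 4.** *Under Assumptions 1 and 2, $U_n$ converges in distribution to the uniform law on $[0,1]$. It is asymptotically independent of $\sqrt n\,\nu_ng$ for every square integrable vector function $g$, and hence of $n^{-1/2}(\tau_n-n\gamma^*)$.*

**Proof.** Let $\ell=n^{-3/14}$. The exponent lies between $1/5$ and $2/9$, so that

$$\rho\ell^{-3}\to0,\qquad \varepsilon\ell^{-2}\to0,\qquad n\ell^5\to0,\qquad n\ell^3\to\infty. \tag{13}$$

Let $\sigma$ be the first step $m\ge m_1$ with $x_m\ge\ell$, and write $\tau=\tau_n$. We first show that the change of phase between $\sigma$ and $\tau$ is a linear statistic. We then isolate a part of it that is independent of the search up to $\sigma$.

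*Step 1: linearization of the phase.* For $\sigma\le m<\tau$, (11) and (12) give $z_m=O(\rho)$ and $t_m\lesssim\varepsilon$. By (9), as long as $x_m\ge\ell$,

$$x_{m+1}-F(x_m)=\Delta(x_m)+O(\rho+\varepsilon x_m)=O(\varepsilon x_m^{1/2})=o(x_m^2).$$

Thus $x_m$ is increasing, with $x_{m+1}-x_m\asymp x_m^2$. Comparison with an integral gives $\sum_{\sigma\le m<\tau}x_m^{-j}\lesssim\ell^{-j-1}$ for $j\ge0$. By Lemma 2,

$$\Phi(x_{m+1})-\Phi(x_m)-1=\frac{\Delta(x_m)}{bx_m^2}+O(\rho x_m^{-2}+\varepsilon x_m^{-1}).$$

On $[x_m,x_{m+1}]$, Lemma 1(a) gives $\Delta(x)=\Delta(x_m)+O(\varepsilon x_m)$. The length of this interval is $bx_m^2\{1+O(x_m+\varepsilon x_m^{-3/2})\}$. Hence

$$\int_{x_m}^{x_{m+1}}\frac{\Delta(x)}{b^2x^4}\,dx=\frac{\Delta(x_m)}{bx_m^2}+O(\varepsilon x_m^{-1}+\varepsilon^2x_m^{-3}).$$

The errors sum to $O(\rho\ell^{-3}+\varepsilon\ell^{-2}+\varepsilon^2\ell^{-4})=o(1)$. By (10), $x_\sigma-\ell\lesssim\ell^2$. Changing the limits of integration from $x_\sigma,x_\tau$ to $\ell,\delta$ therefore costs $O(\varepsilon\ell^{-3/2})=o(1)$. We obtain

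$$U_n=\Phi(x_\sigma)+(\tau-\sigma)+\nu_ng_n+o(1), \tag{14}$$

where

$$g_n(y)=\int_\ell^\delta\frac{\langle e,\psi_{c(x),\gamma^*}(y)-\psi^*(y)\rangle}{b^2x^4}\,dx .$$

*Step 2: a region not used before $\sigma$.* Take a ball $B$ centered at $y^\circ$, contained in the ball of (ii), on which $V\ge V(y^\circ)/2$ and $\max V^4<2\min V^4$. By (i), compactness and the proof of Theorem 2, we can shrink $B$ so that $S_{m_0+1},\dots,S_{m_1}$ contain no point of $B$.

For $m_1\le m<\sigma$, (11) and (12) give $t_m\lesssim x_m^2+\varepsilon$. So, for $y\in B$ and some constant $C_1$,

$$h\big(y;M_m,\tfrac{m+1}n\big)=h^*(y)-x_mV(y)+O(x_m^2+\varepsilon)\ge h^*(y)-C_1\ell .$$

The inequality is clear for $0\le x_m<\ell$. For $-\delta\le x_m<0$ it holds because $-x_mV$ is positive and dominates the $O(x_m^2)$ term when $\delta$ is small.

By Lemma 1(b), the left-hand side is at most $O(\varepsilon)=o(\ell)$ at the points of $S_{m+1}$. Take $C_2>\max(C_1,2\max_BV)$. Then no subset up to and including $S_\sigma$ contains a point of

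$$R_n=\{y\in B:C_2\ell\le h^*(y)\le2C_2\ell\}.$$

Let $\mathcal F_n$ be generated by the indices and values of the observations outside $R_n$. Run the search on these observations alone, with the same subset sizes, starting from the statistic in (ii). With probability tending to one, it coincides with the original search up to step $\sigma$. Hence $\Phi(x_\sigma)$ equals an $\mathcal F_n$-measurable variable with probability tending to one.

*Step 3: the contribution of $R_n$.* For $y\in R_n$ we have $\psi^*(y)=0$. The function $h(y;c(x),\gamma^*)=h^*(y)-xV(y)+O(x^2)$ is decreasing in $x\in[0,\delta]$. It vanishes at a point $x(y)=h^*(y)/V(y)+O(\ell^2)$, which exceeds $\ell$. Therefore, uniformly on $R_n$,

$$g_n(y)=\int_{x(y)}^\delta\frac{V(y)+O(x)}{\gamma^*b^2x^4}\,dx=\{1+o(1)\}\frac{V(y)^4}{3\gamma^*b^2h^*(y)^3}.$$

Since $\nabla h^*(y^\circ)\ne0$, the set $R_n$ has probability of order $\ell$. So do its two parts where $h^*\le1.2\,C_2\ell$ and $h^*\ge1.8\,C_2\ell$. By the choice of $B$, the values of $g_n$ on these two parts are separated by a multiple of $\ell^{-3}$.

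Thus, if $Y$ has law $P(\cdot\mid R_n)$, the variable $W=g_n(Y)/n$ satisfies

$$|W|\lesssim(n\ell^3)^{-1}\to0,\qquad \operatorname{Var}W\gtrsim n^{-2}\ell^{-6}.$$

Let $W'$ be an independent copy and let $k\neq0$ be an integer. Since $\cos u\le1-u^2/4$ for $|u|\le1$, for large $n$

$$|\mathrm E\exp(2\pi ikW)|^2=\mathrm E\cos\{2\pi k(W-W')\}\le1-C_3n^{-2}\ell^{-6},\qquad C_3>0 .$$

Given $\mathcal F_n$, the observations in $R_n$ are independent with law $P(\cdot\mid R_n)$. Their number is of order $n\ell$ with probability tending to one. As $\tau-\sigma$ is an integer, (14) and Step 2 give, for some $C_4>0$,

$$\big|\mathrm E\{\exp(2\pi ikU_n)\mid\mathcal F_n\}\big|\le\exp\{-C_4/(n\ell^5)\}+o_P(1).$$

This tends to zero in probability by (13). Hence $U_n$ is asymptotically uniform modulo 1, conditionally on $\mathcal F_n$. Since $0\le U_n\le1+o(1)$, the first claim follows.

Finally, $\sqrt n\,\nu_n(g1_{R_n})\to0$ in $L^2$. So $\sqrt n\,\nu_ng$ is $\mathcal F_n$-measurable up to $o_P(1)$, which gives the independence. $\square$

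We can now describe the search after the interchange. Let $M^{(1)}(\gamma),\dots,M^{(k)}(\gamma)$ be distinct branches of stable solutions on $[\gamma^*,\gamma_2]$, with $\gamma^*<\gamma_2<1$. Let $\mathcal B_i$ be the basin of $M^{(i)}(\gamma^*)$, and define

$$\pi_i=\operatorname{Leb}\{s\in[0,1):\omega(s)\in\mathcal B_i\}.$$

**Corollary 1.** *Let Assumption 1 hold.*

(a) *If $\omega([0,1])\subset\mathcal B_i$, the conclusions of Theorem 2 hold for the branch $M^{(i)}$ on compact subintervals of $(\gamma^*,\gamma_2]$.*

(b) *If Assumption 2 also holds, then for every $i$ and every small $\eta>0$,*
$$\liminf_{n\to\infty}\Pr\Big(\sup_{\gamma^*+\eta\le m/n\le\gamma_2}|M_m-M^{(i)}(m/n)|\le\eta\Big)\ge\pi_i .$$
*If $\sum_i\pi_i=1$, these probabilities converge to $\pi_i$.*

**Proof.** The set $\{s:\omega(s)\in\mathcal B_i\}$ is open and has period 1. When $U_n$ lies in a fixed compact subset of it, Theorem 3 places $M_{\tau_n}$ in a fixed compact subset of $\mathcal B_i$. Theorem 2 then applies with $m'=\tau_n$. This proves (a).

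For (b), exhaust the open set by finite unions of closed intervals and use Theorem 4. Distinct stable branches do not meet, so the $k$ events are disjoint for small $\eta$. $\square$

Part (a) can be applied to successive folds, and then gives a nonrandom limit path with jumps.

## 5. Inconsistency under contamination

For $v=1$ the center of the fitting interval is updated by an increasing map, so all phases have the same fate. In higher dimension this is no longer true. Recall that $F_v(v)>1/2$, so the next result covers searches started from half of the data.

**Theorem 5.** *Let $v\ge2$ and $0<\gamma_0<\gamma^\circ\le F_v(v)$. There are mixtures $\xi N_v(0,I)+(1-\xi)G_1$, with $\xi$ arbitrarily close to 1 and with $G_1$ having a smooth compactly supported density, that have the following properties.*

(a) *The search started at step $m_0$ from $(\mu,\Sigma)=(0,I)$ satisfies Assumptions 1 and 2, with $\gamma^*$ arbitrarily close to $\gamma^\circ$.*

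(b) *There are two distinct stable branches on an interval $[\gamma^*,\gamma_2]$ with $\pi_1>0$ and $\pi_2>0$.*

*Both properties persist for every smooth positive density that is sufficiently close to that of the mixture in $C^2$ on a suitable ball. For each such density and each $\gamma\in(\gamma^*,\gamma_2]$, there is no nonrandom sequence $A_n$ such that $M_{\lfloor n\gamma\rfloor}-A_n\to0$ in probability.*

**Proof.** See the Appendix. $\square$

The contaminant is made of a few small clusters. The first one creates the fold. During the resulting interchange the ellipsoid sweeps towards two larger competitors, and the first of them to gain weight in the fit keeps the other out. One competitor is marginally closer, while the other has a tiny satellite in front of it. The winner depends on whether some step of the search reaches the satellite before reaching the two clusters, and this is decided by the phase.

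## 6. Discussion and open issues

Under contamination, the FS need not estimate a functional of the sampling distribution. It does so along a stable branch, where the usual Gaussian theory applies. At a regular fold, the step of the interchange is still a regular estimator of $n\gamma^*$. The branch that follows, however, may be selected by a phase that is asymptotically independent of all asymptotically linear statistics.

Our results also bear on the estimation of $\xi$, which is raised in [5]. The first interchange estimates $\gamma^*$, and this can be far from $\xi$. In Theorem 5, $\gamma^*$ can be close to $1/2$ while $\xi$ is close to 1.

Several questions remain. We do not know whether Assumption 2 can be removed from Theorem 4, or whether $\sum_i\pi_i=1$ holds generically. We have not treated degenerate folds, starting subsets of bounded size, the range $\gamma\to1$, or stopping rules. The two limits in Theorem 5 are separated by an amount of the order of the contamination. Finally, the error terms in (13) decay slowly, so the accuracy of the uniform approximation in moderate samples needs separate study.

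## Appendix. Proofs

**Proof of Proposition 1.** Fix $(M,\gamma)$ and add to $f$ a small multiple of a smooth compactly supported function $\varphi$, with $\int\varphi=0$ and $\int_E\varphi=0$. This leaves $E=E(M,\gamma)$ unchanged.

If $\varphi$ is supported in the interior of $E$, it leaves $J$ unchanged by (4), and it moves $T_\gamma(M)$ in the direction $\int Z\varphi$. These directions span the tangent space of $\Theta$, because distinct monomials are linearly independent on open sets.

By compactness, finitely many perturbations make $T_\gamma(M)-M$ a submersion in their coefficients, near $K$. By the parametric form of Sard's theorem, zero is a regular value of $(M,\gamma)\mapsto T_\gamma(M)-M$ for almost all small coefficients. At each solution in $K$, $I-J$ then has corank at most one. Since $J$ is self-adjoint, an eigenvalue 1 is simple.

Start again from such a density. Near the compact set of solutions in $K$ with eigenvalue 1, this eigenvalue extends to a smooth function $\lambda(M,\gamma)$. By (4), its derivative in the direction $\varphi$ is

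$$\gamma^{-1}\int_{\partial E}\langle e,Z-\bar Z\rangle_M^2\,\frac{\varphi}{|\nabla d^2|}.$$

This is nonzero for a suitable $\varphi$, while interior perturbations move $T_\gamma(M)$ arbitrarily without changing $\lambda$. A second application of Sard's theorem makes zero a regular value of $(T_\gamma(M)-M,\lambda-1)$. Since $\partial_M\lambda[e]=2b$, the Jacobian of this system is nonsingular exactly when $ab\ne0$.

The last statement follows by compactness, because $T$ depends continuously on $f$ in the $C^2$ norms. $\square$

**Proof of Theorem 5.** We work with the unnormalized measure $N_v(0,I)$ plus a contaminant of mass $O(\eta)$. Normalization only multiplies all levels by $\xi=1-O(\eta)$.

*Step 1: a limit model.* Let $F_v(r^2)=\gamma^\circ$, and let $\varpi$ be the density at $r$ of the norm of a standard normal vector. The normal law truncated to the ball of radius $r$ has moment matrix $M^\circ=\operatorname{diag}(1,\varsigma^2I)$, where $\varsigma^2=F_{v+2}(r^2)/\gamma^\circ$. Since its density decreases radially, $\varsigma^2<r^2/(v+2)\le v/(v+2)$.

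Write $M=M^\circ+\eta A$ and take the retained mass to be $\gamma^\circ+\eta t$. Let $du$ be the uniform law on the unit sphere and put $\bar Z=\int Z(ru)\,du$. Inner products are taken at $M^\circ$. The radius of the ellipsoid in direction $u$ is $r+\eta\varrho(u)/\varpi+O(\eta^2)$. Here the *height* is

$$\varrho(u)=c+\zeta(u),\qquad \zeta(u)=\frac{\varpi\varsigma^2}{2r}\langle A,Z(ru)-\bar Z\rangle,$$

and the constant $c$ is fixed by the mass. The linear map $A\mapsto\zeta$ is onto the spherical harmonics of degrees 1 and 2, and its kernel is spanned by $\bar Z-M^\circ$.

The contaminant has three components, $j\in\{0,+,-\}$. Component $j$ puts mass $\eta\chi_j(u)\,du\,dG_j(\varrho)$ at $(r+\eta\varrho/\varpi)u$. Each $\chi_j$ is a smooth probability density on the sphere. Each $G_j$ is smooth and nondecreasing, vanishes on $(-\infty,0]$, and has a compactly supported derivative.

Put $\mathcal W(u)=\varrho(u)+\sum_jG_j(\varrho(u))\chi_j(u)$. At $\eta=0$, the mass constraint and the update are

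$$\int\mathcal W\,du=t,\qquad A^{\rm new}=\frac1{\gamma^\circ}\int\{Z(ru)-M^\circ\}\mathcal W(u)\,du .$$

By the implicit function theorem, the exact rescaled update is smooth in $(A,t,\eta)$ up to $\eta=0$. At $\eta=0$, the component of $A^{\rm new}$ along $\bar Z-M^\circ$ depends only on $t$ and has no effect on later steps, so it suffices to follow $\zeta$.

Since $\langle Z(y),Z(y')\rangle=(1+y\cdot y'/\varsigma^2)^2$, we get $\zeta^{\rm new}=\mathcal R\mathcal W$, where $\mathcal R$ is the integral operator with kernel

$$k_0(u,u')=\alpha\,u\cdot u'+\beta\{(u\cdot u')^2-1/v\},\qquad \alpha=\frac{\varpi r}{\gamma^\circ},\quad \beta=\frac{\varpi r^3}{2\gamma^\circ\varsigma^2}.$$

Its eigenvalues on the harmonics of degrees 1 and 2 are $\alpha/v$ and $2\beta/\{v(v+2)\}$. The identities $xF_v'(x)=vF_{v+2}'(x)$ and $F_v-F_{v+2}=2F_{v+2}'$ show that these equal $\lambda_1$ and $\lambda_2$ in (7). This calculation is valid for every $\gamma^\circ\in(0,1)$.

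Let $e_1,e_2$ be the first two coordinate vectors. We let the $\chi_j$ concentrate at $u_0=e_1$ and $u_\pm=(e_1\pm e_2)/\sqrt2$. The update then converges, in $C^2$ on compact sets, to the *limit model*

$$p_j=G_j(c+\zeta(u_j)),\qquad c+\sum_jp_j=t,\qquad \zeta^{\rm new}=\mathcal R\zeta+\sum_jp_jk_0(u_j,\cdot). \tag{A.1}$$

The first two equations determine $c$ uniquely. The Jacobian of (A.1) is self-adjoint and nonnegative, being a limit of such operators. The definitions of Section 4 and Lemma 2 therefore apply to it.

The kernel of $\mathcal R^{i+1}$ is

$$k_i(u,u')=\alpha\lambda_1^i\,u\cdot u'+\beta\lambda_2^i\{(u\cdot u')^2-1/v\}.$$

Thus $k_i(u_0,u_\pm)>0>k_i(u_+,u_-)$, and $\bar k_i=k_i(u,u)$ is positive and does not depend on $u$. Since $\alpha/(1-\lambda_1)=v(1-\varsigma^2)/\varsigma^2>2$, we have

$$\kappa=\sum_{i\ge0}\bar k_i>2,\qquad \kappa'=\sum_{i\ge0}k_i(u_0,u_\pm)>\sqrt2 .$$

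(The constant $\kappa$ also governs the jump of the MCD in [8].)

*Step 2: a fold.* For now let $G_\pm=0$. Take a smooth $\Gamma$ that vanishes on $(-\infty,0]$ and whose derivative behaves as follows. It rises from 0 to $3/4$ on $[0,1]$, with $\Gamma''>0$ on $(0,1)$. It equals $3/4$ on $[1,5]$, falls to 0 on $[5,6]$, and vanishes afterwards.

Define $G_0$ by $G_0(z-\Gamma(z))=\Gamma(z)$. With $z=t+\zeta(u_0)$, (A.1) gives $p_0=\Gamma(z)$, and the height at $u_0$ is $z-\Gamma(z)$. The solutions are

$$\zeta=\Gamma(z)\sum_ik_i(u_0,\cdot),\qquad t=z-\kappa\Gamma(z).$$

The Jacobian is $\mathcal R$ plus $\Gamma'(z)$ times a nonnegative operator of rank one. At most one eigenvalue can therefore be 1 or more, and 1 is an eigenvalue exactly when $\kappa\Gamma'(z)=1$.

Let $z^*\in(0,1)$ solve this equation, and let $t^*>0$ be the corresponding level. The solutions with $z<z^*$ form a stable branch. At $z^*$ the eigenvector $e$ corresponds to a positive multiple of $\sum_ik_i(u_0,\cdot)$. The coefficients $a$ and $b$ are positive multiples of $\Gamma'(z^*)$ and $\Gamma''(z^*)$, so the fold is regular.

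Because $\kappa>2$, we have $z-\kappa\Gamma(z)<t^*$ on $(z^*,6]$. There is thus exactly one other solution at level $t^*$. It has $z>6$ and $p_0=\bar p_0:=\Gamma(6)$.

The exit curve lies in the plane spanned by the functions $u\cdot u_0$ and $(u\cdot u_0)^2-1/v$. Indeed, the complementary components are contracted linearly, so they vanish on bounded backward orbits. In this basis the Jacobian has nonnegative entries and a positive diagonal, and $e$ has positive coordinates. Both coordinates of $\omega(s)$ are therefore strictly increasing. They are bounded, so $\omega(s)$ converges to the other solution.

Let $p_0(s)$ be the value of $p_0$ at $\omega(s)$. It is nondecreasing, tends to $\Gamma(z^*)<\bar p_0$ as $s\to-\infty$, and equals $\bar p_0$ for large $s$. The common height at $u_+$ and $u_-$ is

$$H(s)=t^*-p_0(s)+\sum_ik_i(u_0,u_\pm)\,p_0(s-1-i).$$

Since $\kappa'>1$, $H(s)$ is strictly less than its limit $H_\infty=t^*+(\kappa'-1)\bar p_0$, and $0<H(-\infty)<H_\infty$. Moreover $H$ is strictly increasing for large $s$. On the stable branch, the height at $u_\pm$ is at most $H(-\infty)$.

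We can therefore take $s_1$ arbitrarily large so that $H$ is strictly increasing on $[s_1-1,\infty)$ and $H(s)\le H(s_1-\frac12)$ for all $s\le s_1-\frac12$.

*Step 3: two outcomes.* Choose $L'$ and $L$ with

$$H(s_1-\tfrac12)<L'<H(s_1)<L<H(s_1+\tfrac12).$$

Put $\bar p=2(H_\infty-L')$ and $c_0=\{H(s_1+\frac12)-L\}/2<\bar p$. Let $\theta>0$ be small, depending on these choices. Define $G_\pm$ as follows, taking them constant outside the stated intervals:

- $G_+$ rises from 0 to $\theta$ on $[L',L'+\theta^3]$, and from $\theta$ to $\theta+\bar p$ on $[L,L+\theta^3]$;
- $G_-$ rises from 0 to $\bar p$ on $[L-\theta^2,L-\theta^2+\theta^3]$.

This does not change the stable branch, the fold, or $\omega(s)$ for $s\le s_1+\frac12$. We follow the orbit of $\omega(s_1)$, called the first orbit, and that of $\omega(s_1+\frac12)$, called the second.

The new components lower the height at $u_0$ by at most $2\bar p+\theta$, because $k_i(u_0,u_\pm)>0$. This amount is small for large $s_1$. So on both orbits $p_0=\bar p_0$, and the height at $u_0$ stays a fixed distance above the support of $G_0'$.

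At the step with parameter $s$, the heights at $u_\pm$ are then

$$\varrho_\pm=H(s)+W_\pm-p_+-p_-,\qquad W_\pm=\sum_i\big\{\bar k_i\,p_\pm^{(i)}+k_i(u_+,u_-)\,p_\mp^{(i)}\big\}.$$

Here $H$ is the function of Step 2, and $p^{(i)}$ is the value $i+1$ steps earlier. On the first orbit at $s=s_1$, we have $p_+=\theta$ and $p_-=0$.

Let the *leader* $l$ be $+$ on the first orbit and $-$ on the second, and let $o$ be the other sign. We claim that, at all steps with $s\ge s_1+\frac12$,

$$p_o\le\theta,\qquad p_l\ge\min\Big\{\bar p,\ c_0+\sum_i\bar k_i\,p_l^{(i)}\Big\}. \tag{A.2}$$

We argue by induction. At all earlier steps, $p_o\le\theta$ and $p_l\ge p_o$. Hence

$$W_o\le\kappa\theta,\qquad W_l\ge\sum_i\bar k_ip_l^{(i)}-O(\theta),\qquad W_l\ge W_o .$$

On the first orbit we also have $p_+-p_-\ge\theta$ at the preceding step, so $W_+-W_-\ge\bar k_0\theta\ge2\theta^2$.

Suppose that $p_o>\theta$. On the first orbit this gives $\varrho_->L-\theta^2$, and so $\varrho_+>L+\theta^2$. On the second it gives $\varrho_+>L$, and so $\varrho_->L$. In both cases $p_l\ge\bar p$. But then

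$$\varrho_o\le H_\infty+\kappa\theta-\bar p<L',$$

which forces $p_o=0$, a contradiction. Thus $p_o\le\theta$.

If $p_l<\bar p$, then $\varrho_l<L+\theta^3$. Consequently

$$p_l=H(s)+W_l-p_o-\varrho_l\ge2c_0-O(\theta)+\sum_i\bar k_ip_l^{(i)},$$

which completes the proof of (A.2).

Since $\kappa>1$, (A.2) implies $\liminf p_l\ge\bar p$. It follows that

$$\liminf\varrho_l\ge H_\infty+(\kappa-1)\bar p-O(\theta)>L+\theta^3,\qquad \limsup\varrho_o<L'.$$

Eventually, therefore, the leader is fully included and the other component is fully excluded. Each orbit converges to a solution near which all the $p_j$ are constant. The Jacobian there is $\mathcal R$, so the solution is stable. The two limits differ, because $\zeta(u_+)-\zeta(u_-)$ has opposite signs at them.

*Step 4: persistence.* Let a family $T$ have a stable branch ending at a regular fold. Let $\tilde T$ be population maps that approximate it in $C^2$ on sufficiently large compact sets, in the affine coordinates being used. In this step, $o(1)$ refers to this approximation.

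The implicit function theorem, applied to the system in the proof of Proposition 1, gives a nearby regular fold $(\tilde M^*,\tilde\gamma^*)$. The curve of solutions through it is $C^1$-close to the original one. The stable branch persists, as do other stable solutions and compact subsets of their basins.

We claim that the exit curve $\tilde\omega$ passes within $o(1)$ of $\omega(s)$, for each fixed $s$. Use the coordinates (8) of $T$ in the box $|x|\le\delta$, $|w|\le\delta$.

In this box, $\tilde M^*$ is the only fixed point of $\tilde T_{\tilde\gamma^*}$. Indeed, eliminating the components orthogonal to $e$ leaves a strictly convex scalar equation in $x$, which has a double root at the fold.

By (6), the determinant along an orbit of $\tilde\omega$ is nonincreasing and smaller than $\det\tilde M^*$. An orbit that stayed in the box would accumulate at a fixed point with a smaller determinant. So $\tilde\omega$ leaves the box.

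Until it does so, (8) gives $|w^{\rm new}|\le\lambda|w|+o(1)$, and hence $w=o(1)$. It then gives $x^{\rm new}\ge x+bx^2/2-o(1)$, and hence $x\ge-o(1)$. The continuous curve $\tilde\omega$ thus leaves through $x=\delta$, and it takes every fixed value $x\in(0,\delta]$ with $w=o(1)$. This proves the claim for $s\le0$. Finitely many iterations extend it to every $s$.

Apply this with $T$ the limit model, taking first the $\chi_j$ sufficiently concentrated and then $\eta$ sufficiently small. The exit curve of the resulting mixture meets two different basins. The corresponding sets of phases are open, so $\pi_1,\pi_2>0$.

The contaminant lies outside the ball of radius $r$. For $t\le0$ the branch is therefore exactly the stable normal branch, and the start $(0,I)$ is mapped onto it in one step. This verifies Assumption 1.

For Assumption 2, consider the radius of the ellipsoid in direction $u_0$. It has a positive derivative along the normal branch. In the limit model the height $z-\Gamma(z)$ has derivative at least $1/4$ in $z$, up to and including the fold. By $C^1$ closeness, the radius for the mixture has a positive derivative along the whole branch, whose tangent at the fold is $e$. The point $y^\circ$ of $\partial E^*$ in direction $u_0$ thus satisfies (i) and $V(y^\circ)>0$. Condition (ii) is trivial for a fixed start.

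Now apply the persistence argument again, with $T$ the population map of this mixture. The derivative of the radius remains positive, and the ellipsoids generated by the start remain close to the ball of probability $\gamma_0$. So (a) and (b) hold for all densities that are $C^2$-close on a ball containing the ellipsoids involved.

Finally, fix $\gamma\in(\gamma^*,\gamma_2]$. By Corollary 1(b), $M_{\lfloor n\gamma\rfloor}$ lies in arbitrarily small neighborhoods of each of two distinct points, with probabilities bounded away from zero. This excludes any nonrandom centering sequence. $\square$
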